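# When exponential forgetting is exact Bayesian filtering

Claude

*Autonomous unpublished manuscript*

**Abstract** The power steady model forecasts a time-varying parameter by raising its posterior density to a power $\alpha\in(0,1)$. This paper determines when that recursion is the exact filter of a time-homogeneous hidden Markov chain. For positive sampling densities with integrable steady-state posteriors, it is exact precisely when the posterior and its tempered version are linked by a first order autoregression of the log-likelihood ratios, run backwards in time. For a smooth $d$-parameter model with nondegenerate scores and a reference measure equivalent to Lebesgue measure, an exact representation with a transition density forces an exponential family of order $d$. Conversely, every minimal exponential family, on any open convex set of natural parameters and for every $\alpha$, has infinitely many such representations, each with its own reference measure and an invariant state distribution. On compact convex sets of interior natural parameters all representations are classified. For exponential families we also bound, whatever the data, the local density ratio separation between the exact filters started from a steady conjugate prior and from another positive prior.

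**Keywords** Density ratio separation · Exponential family · Finite-dimensional filter · Hidden Markov model · Power steady model · Rényi divergence

## 1 Introduction

Discounting old information is one of the most common devices in Bayesian forecasting. Let $p(y|\theta)$ be a sampling density and let $f_t$ be the density, with respect to a reference measure $\lambda$, of the state $\theta_t$ given $y_1,\dots,y_t$. The power steady model of Smith (1979) and Peterka (1981), also called exponential forgetting, sets

$$
f_1\propto p(y_1|\cdot)f_0,\qquad f_{t+1}\propto p(y_{t+1}|\cdot)\,f_t^{\alpha},\qquad 0<\alpha<1. \tag{1}
$$

Versions of (1) are used for count and categorical series (Harvey and Fernandes 1989), in adaptive control (Kulhavý and Zarrop 1993) and in dynamic model averaging (Raftery et al. 2010).

Smith and Rigat (2012) study the robustness of (1) through the local separation

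$$
d^L_A(f,g)=\sup_{\theta,\phi\in A}\log\frac{f(\theta)g(\phi)}{f(\phi)g(\theta)} .
$$

Bayes' rule leaves this quantity unchanged, a property they call isoseparation, and tempering multiplies it by $\alpha$. Hence (1) forgets its prior exponentially fast. This argument treats tempering as a state transition. But tempering is nonlinear, whereas a Markov transition is linear. It is therefore unclear whether any state process, specified before the data are seen, has (1) as its filter.

Such a process is known in particular cases. These include the Gaussian steady model, the gamma-beta models of Smith and Miller (1986) and Shephard (1994), and the Wishart model of Uhlig (1994). Elsewhere the transition is usually left unspecified or allowed to depend on past data.

The closest general work is that of Bather (1965), on filters depending on one real statistic, and the Laplace transform approach of Runggaldier and Spizzichino (2001). For scalar exponential families, the convolution form of the backward transition and the resulting integral equation belong to that line of work. We claim neither these nor priority for any single explicit example. Sawitzki (1981) and Ferrante and Runggaldier (1990) derive exponential form from the assumption that a filter is finite-dimensional. That assumption is not made here, and (1) is in general infinite-dimensional.

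In this paper we answer the question for time-homogeneous transitions, positive sampling densities and integrable steady states. The necessary condition we obtain assumes no parametric form for the likelihood, the prior or the transition. For regular models with a transition density it rules out everything except exponential families. We then show that every exponential family, in any dimension, has exact representations. The reference measure is obtained as a quasi-stationary law of an autoregression killed according to a Rényi divergence. To our knowledge, neither the general necessity nor the general existence statement has been proved before.

In Sect. 2 we define exactness. Section 3 characterizes exact models and derives the obstructions. Section 4 constructs exact models for all exponential families. In Sect. 5 the reference measure is prescribed, and it is shown that under Lebesgue measure exactly five of the six families of Morris (1982) are exact for every $\alpha$. Section 6 applies these results to prior robustness and Sect. 7 discusses their scope.

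## 2 Tempering and steady densities

Henceforth $\Theta$ is a standard Borel space, $\lambda$ is a nonzero $\sigma$-finite measure on it, and $0<p(y|\theta)<\infty$ for all $y\in\mathcal Y$ and $\theta\in\Theta$. We write

$$
n=1/(1-\alpha),\qquad\text{so that}\qquad \alpha n=n-1 .
$$

The choice of $\lambda$ is part of the model. If $\lambda$ has Lebesgue density $h$, then tempering sends a Lebesgue density $f$ to a multiple of $f^\alpha h^{1-\alpha}$. A general $\lambda$ therefore covers every parameterization of (1), as well as the stabilized forgetting of Kulhavý and Zarrop (1993).

**Definition 1** A Markov kernel $K$ on $\Theta$ *tempers* a positive function $f\in L^1(\lambda)$ if $(f\lambda)K=c\,f^\alpha\lambda$ for some constant $c$. The pair $(\lambda,K)$ is *exact* if there is a strictly positive prior density $f_0$ such that, for every finite data sequence, the function $f_t$ in (1) is integrable and is tempered by $K$.

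Exactness says that (1) gives the filtering and predictive distributions of the hidden Markov model with $\theta_1\sim f_0$, transition $K$ and sampling density $p$. It is required for one prior only.

A *weight* is a finitely supported function $w:\mathcal Y\to[0,\infty)$ with total mass $n$. We put

$$
L_w(\theta)=\prod_y p(y|\theta)^{w(y)} .
$$

Throughout we assume that steady states are integrable, in the following sense.

**(S)** There is a finite nonempty set $Y_0\subseteq\mathcal Y$ such that $L_w\in L^1(\lambda)$ for every weight $w$ that is positive on $Y_0$.

Such weights are called *proper*, and the normalized functions $L_w$ are the *steady densities*. Condition (S) holds if $\lambda$ is finite and each $p(y|\cdot)$ is bounded. Section 4 verifies it for exponential families under Lebesgue measure.

Fix $y_*\in Y_0$ and define the log-likelihood ratios

$$
T_y(\theta)=\log\{p(y|\theta)/p(y_*|\theta)\}.
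$$

For a proper weight $w$, let $P_w$ be the law of $(\theta,\theta')$ when $\theta$ has density proportional to $L_w$ and $\theta'\sim K(\theta,\cdot)$. Thus $\theta'$ is the later state.

## 3 The structure of exact models

### 3.1 Backward autoregression

**Theorem 1** *Under* (S) *the following are equivalent.*

(i) *The pair $(\lambda,K)$ is exact.*

(ii) *The kernel $K$ tempers every steady density.*

(iii) *For some proper weight $w$, under $P_w$ the state $\theta'$ has density proportional to $L_w^\alpha$, and*

$$
T_y(\theta)=\alpha T_y(\theta')+\varepsilon_y,\qquad y\in\mathcal Y, \tag{2}
$$

*where the family $(\varepsilon_y)$ is independent of $\theta'$.*

*In that case* (iii) *holds for every proper weight.*

*Proof* Define $\varepsilon$ by (2). Any two weights have the same mass, so $L_v=L_we^{(v-w)\cdot T}$. Hence for proper $v,w$

$$
\frac{dP_v}{dP_w}\propto e^{(v-w)\cdot\varepsilon}\;e^{\alpha(v-w)\cdot T(\theta')}. \tag{3}
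$$

This change of measure preserves the independence of $\varepsilon$ and $\theta'$. Under that independence it changes the density of $\theta'$ from $L_w^\alpha$ to $L_v^\alpha$. So (iii) for one weight implies (iii) for all, and hence (ii).

If (ii) holds, take $f_0\propto L_{w_0}^\alpha$ with $w_0$ proper. Then $f_t\propto L_{w_t}$, where $w_t=\alpha w_{t-1}+\delta_{y_t}$ is proper. This gives (i).

Now assume (i). Fix a finite set $Y=\{u_0,\dots,u_q\}\supseteq Y_0$ with $u_0=y_*$, and extend $u$ to a sequence of period $q+1$. If a sequence $x$ in $Y$ differs from $u$ in finitely many places, then $w_x=\sum_{k\ge0}\alpha^k\delta_{x_k}$ is a proper weight. Write $w=w_u$.

We first show that $K$ tempers $L_{w_x}$. Let $t$ be a large multiple of $q+1$ and take the data $y_{t-k}=x_k$ for $0\le k<t$. By (1), $f_t$ is proportional to

$$
F_t=L_{w_x}G^{\alpha^t},\qquad G=f_0^{1/\alpha}/L_w .
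$$

For $t\ge t_0$ we have $F_t\le L_{w_x}+F_{t_0}$. So $F_t\to L_{w_x}$ pointwise and in $L^1(\lambda)$. Since $K$ contracts total variation, the densities $c_tF_t^\alpha$ of $(F_t\lambda)K$ converge in $L^1(\lambda)$ to a density of $(L_{w_x}\lambda)K$. Passing to an almost everywhere convergent subsequence shows that this density is a multiple of $L_{w_x}^\alpha$.

Now write $T=(T_{u_1},\dots,T_{u_q})$, and similarly for $\varepsilon$. Choose $b>0$ so small that $L_we^{a\cdot T}$ corresponds to a proper weight for all $a\in[-b,b]^q$. The conditional moment generating function

$$
M_{\theta'}(a)=E_w[e^{a\cdot\varepsilon}\mid\theta']
$$

is almost surely finite at the corners of this cube. It is therefore analytic in the interior.

Let $k_1,\dots,k_q$ be distinct large multiples of $q+1$. Obtain $x$ from $u$ by replacing $y_*$ with $u_i$ at position $k_i$, for each $i$. Then $L_{w_x}=L_we^{a\cdot T}$ with

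$$
a=(\alpha^{k_1},\dots,\alpha^{k_q}). \tag{4}
$$

Since $K$ tempers both $L_w$ and $L_{w_x}$, we have $E_w[e^{a\cdot T(\theta)}|\theta']=c(a)e^{\alpha a\cdot T(\theta')}$ for a constant $c(a)$. There are countably many points (4). So outside one null set, $M_{\theta'}(a)=c(a)$ at all of them.

For two values of $\theta'$ outside this null set, the difference of the functions $M_{\theta'}$ is analytic and vanishes at the points (4). With $k_1,\dots,k_{q-1}$ fixed, its zeros in the last coordinate accumulate at $0$, so it vanishes identically in that coordinate. Repeating this for each coordinate shows that it vanishes on the open cube. The conditional law of $\varepsilon$ therefore does not depend on $\theta'$.

By (3), this independence and the form of the density of $\theta'$ transfer to a fixed proper weight supported on $Y_0$. Since $Y$ was arbitrary, (iii) follows. □

### 3.2 Models with no exact representation

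**Corollary 1** *If $(\lambda,K)$ is exact and $\lambda$ has finite support, then all states in that support have the same sampling distribution.*

*Proof* Let $S$ be the finite set of values of $T_y$ on the support. By (2), $\alpha S+e\subseteq S$ for some $e$. The two sets have the same cardinality, so they are equal, and $S$ has diameter zero. The sampling densities are thus proportional, and hence equal. □

So discounting the probabilities of a fixed finite list of distinct positive sampling densities is never the filter of a homogeneous Markov switching model.

**Theorem 2** *Let $\Theta\subseteq\mathbb R^d$ be open and connected, and let each $p(y|\cdot)$ be continuously differentiable. Suppose that for some $u_1,\dots,u_d\in\mathcal Y$ the map $\eta=(T_{u_1},\dots,T_{u_d})$ has a nonsingular Jacobian at some point. Let $\lambda$ be equivalent to Lebesgue measure and satisfy* (S). *If $(\lambda,K)$ is exact and $K$ has a transition density, then*

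$$
\log p(y|\theta)=b(y)+s(y)\cdot\eta(\theta)-c(\theta)
$$

*for some functions $b$, $c$ and $s:\mathcal Y\to\mathbb R^d$.*

The rank condition holds whenever the score has a nonsingular covariance matrix at some point.

*Proof* Fix $y$ and put $T=(\eta,T_y):\Theta\to\mathbb R^{d+1}$. The image $T(\Theta)$ is Lebesgue null. Let $O$ be the nonempty open set on which $\eta$ has a nonsingular Jacobian.

Under $P_w$ the pair $(\theta,\theta')$ has a Lebesgue density, and both marginals are equivalent to Lebesgue measure. By Theorem 1 we can choose a value $\theta'_0$ such that the conditional law $Q$ of $\theta$ given $\theta'=\theta'_0$ has three properties: it has a density, it charges $O$, and it gives $T(\theta)-\alpha T(\theta'_0)$ the law of $\varepsilon$.

Draw $\phi\sim Q$ independently of $\theta'$. Then

$$
\Psi(\phi,\theta')=T(\phi)-\alpha T(\theta'_0)+\alpha T(\theta')
$$

has the law of $T(\theta)$, and so lies in $T(\Theta)$ almost surely. Let $A\subseteq O$ be the set where the density of $Q$ is positive. The preimage of a null set under a submersion is null. Hence the derivative of $\Psi$ has rank at most $d$ almost everywhere on $A\times\Theta$.

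By Fubini's theorem there is a point $\phi\in A$ such that, for almost every $\theta'$, the range of the derivative of $T$ at $\theta'$ lies in its range $H$ at $\phi$. By continuity this holds for every $\theta'$. Since $\Theta$ is connected, $T(\Theta)$ lies in a translate of $H$. As $\phi\in O$, the hyperplane $H$ is a graph over the first $d$ coordinates. Thus $T_y=b(y)+s(y)\cdot\eta$, and we take $c=-\log p(y_*|\cdot)$. □

*Example 1* Theorem 2 excludes Student $t$ location models and curved exponential families such as $N(\theta,\theta^2)$, for every reference measure it covers. It also excludes recursive least squares with forgetting. Here one observes $(x,u)$ with $u\sim N(\theta x,1)$, where the law of $x$ is free of $\theta$ and $|x|$ is not constant. Modulo constants, the functions $T_y$ then span both $\theta$ and $\theta^2$, although $d=1$.

### 3.3 Other discount sequences

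One might give the observation made $k$ steps ago a general exponent $b_k$. Among positive summable exponents, only geometric ones can arise from a Markov state.

**Proposition 1** *Let $b_0=1$, $b_k>0$ and $\sum b_k<\infty$. Let $\lambda$ be finite, and let $p(y|\cdot)$ and $p(y'|\cdot)$ be bounded, with a ratio that is not $\lambda$-almost everywhere constant. Suppose that, for every sequence $x$ in $\{y,y'\}$, the kernel $K$ maps $\prod_kp(x_k|\cdot)^{b_k}\lambda$ to a multiple of $\prod_kp(x_k|\cdot)^{b_{k+1}}\lambda$. Then $b_k=\alpha^k$ for some $\alpha\in(0,1)$.*

*Proof* Put $T=\log\{p(y|\cdot)/p(y'|\cdot)\}$. Draw $\theta$ from the posterior for the sequence $y',y,y',y,\dots$, and draw $\theta'\sim K(\theta,\cdot)$. Switching the entries in a finite set $I$ gives

$$
E[e^{aT(\theta)}|\theta']=c_Ie^{a'T(\theta')},\qquad a=\sum_{k\in I}(-1)^kb_k,\quad a'=\sum_{k\in I}(-1)^kb_{k+1}.
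$$

Almost surely, the left side is analytic on the open interval whose endpoints correspond to the two constant sequences. This interval contains every such $a$.

Take two nonexceptional values of $\theta'$ at which $T$ differs by $\Delta\ne0$. Let $G$ be the difference of their conditional cumulant generating functions, so that $G(a)=a'\Delta$. For distinct even $j,k$ we obtain $G(b_j+b_k)=G(b_j)+G(b_k)$. Letting $k\to\infty$ gives $G'(b_j)=G'(0)$. Since $b_j\to0$, analyticity makes $G$ linear. Taking $I=\{k\}$ shows that $b_{k+1}/b_k$ is constant. □

## 4 Exact models for every exponential family

From now on

$$
p(y|\theta)=e^{y\cdot\theta-\kappa(\theta)}
$$

is a minimal exponential family with respect to a measure $\nu$ on $\mathbb R^d$. Let $\mathcal M$ be the interior of the convex support of $\nu$, and take $\mathcal Y\subseteq\overline{\mathcal M}$. The state space $\Theta$ is a nonempty convex subset of the interior of the natural parameter space, and is either open or compact. For $m\in\mathcal M$ and $a>0$ write

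$$
L_m(\theta)=e^{n\{m\cdot\theta-\kappa(\theta)\}},\qquad Z_a(m)=\int e^{a\{m\cdot\theta-\kappa(\theta)\}}\lambda(d\theta).
$$

Let $Y_0$ consist of $d+1$ affinely independent points. For a weight $w$ positive on $Y_0$, we have $L_w=L_m$ with $m=\sum_yw(y)y/n\in\mathcal M$.

For small $c_2>0$, the half-spaces $\{y:u\cdot(y-m)\ge c_2\}$ with $|u|=1$ have $\nu$-measure bounded below. Hence $m\cdot\theta-\kappa(\theta)\le c_1-c_2|\theta|$. So every $Z_a(m)$ is finite, and (S) holds, when $\lambda$ is finite or is Lebesgue measure.

In this setting (2) reads

$$
\theta=\alpha\theta'+(1-\alpha)z, \tag{5}
$$

with $z$ independent of $\theta'$. For $\theta',z\in\Theta$ and $\theta$ given by (5), the Rényi divergence of order $\alpha$ between $p(\cdot|\theta')$ and $p(\cdot|z)$ is

$$
D(\theta',z)=\alpha n\,\kappa(\theta')+\kappa(z)-n\kappa(\theta)\ \ge0 .
$$

The construction rests on the identity

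$$
L_m(\theta)\,e^{-D(\theta',z)}=L_m(\theta')^\alpha\;e^{m\cdot z-\kappa(z)}, \tag{6}
$$

in which the factor $e^{-D}$ does not involve $m$.

Given a probability measure $\pi$ on $\Theta$, define

$$
BF(\theta')=\int F\{\alpha\theta'+(1-\alpha)z\}\,e^{-D(\theta',z)}\pi(dz).
$$

We seek a probability measure $\lambda$ on $\Theta$ and a number $N>0$ such that

$$
\int BF\,d\lambda=N\int F\,d\lambda\qquad\text{for all bounded measurable }F. \tag{7}
$$

Equation (7) says that $\theta$ has law $\lambda$ when $(\theta',z)$ has law $N^{-1}e^{-D}\,\lambda\otimes\pi$. Under this joint law, let $K(\theta,\cdot)$ be the conditional law of $\theta'$ given $\theta$.

Finally, fix $\theta_*\in\Theta$ and put

$$
U(\theta)=\kappa(\theta)-\kappa(\theta_*)-\nabla\kappa(\theta_*)\cdot(\theta-\theta_*).
$$

**Theorem 3** *Let $0<\alpha<1$, and let $\pi$ be any probability measure on $\Theta$ with $\int e^{nU}d\pi<\infty$.*

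(a) *Equation* (7) *has a solution, and every solution gives an exact pair $(\lambda,K)$. Different measures $\pi$ give different measures $\lambda$.*

(b) *If $\Theta$ is compact, the solution is unique. Every exact pair on $\Theta$ arises in this way from exactly one $\pi$, up to the normalization of $\lambda$ and changes of $K$ on a $\lambda$-null set.*

(c) *If $\Theta$ is open and $\pi$ has a strictly positive density, there is a solution for which $\lambda$ is equivalent to Lebesgue measure, $K$ has a transition density, and $K$ has an invariant probability distribution.*

For instance, the conjugate density proportional to $e^{-(n+1)U}$ satisfies the hypotheses of (c).

*Proof* (a) Suppose (7) holds, and reweight the joint law by $L_m(\theta)$. This leaves $K$ unchanged and gives $\theta$ a density proportional to $L_m$. By (6), $\theta'$ and $z$ become independent, with laws proportional to

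$$
L_m^\alpha\,\lambda\qquad\text{and}\qquad e^{m\cdot z-\kappa(z)}\pi(dz). \tag{8}
$$

So $K$ tempers every $L_m$, and the pair is exact. Integrating (6) gives

$$
NZ_n(m)=Z_{n-1}(m)\,C(m),\qquad C(m)=\int e^{m\cdot z-\kappa(z)}\pi(dz). \tag{9}
$$

Thus $\lambda$ determines the Laplace transform of $e^{-\kappa}\pi$ up to a constant factor. It therefore determines $\pi$.

We turn to existence. The function $U$ is nonnegative and strictly convex, with its minimum at an interior point of the natural parameter space. So its sublevel sets are bounded. Adding an affine function to $\kappa$ does not change $D$, whence

$$
0\le D(\theta',z)\le\alpha nU(\theta')+U(z).
$$

For a probability measure $\mu$ on $\Theta$, let $N(\mu)=\iint e^{-D}d\mu\,d\pi$. Let $\Phi(\mu)$ be the law of (5) under $N(\mu)^{-1}e^{-D}\mu\otimes\pi$. The fixed points of $\Phi$ are the solutions of (7). Since $e^{-D}$ is bounded, positive and continuous, $\Phi$ is weakly continuous.

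Put $V(\mu)=\int e^{n^2U}d\mu$. Two applications of Jensen's inequality give

$$
N(\mu)\ge\exp\Big\{-\alpha n\int U\,d\mu-\int U\,d\pi\Big\}\ge V(\mu)^{-\alpha/n}\exp\Big\{-\int U\,d\pi\Big\}. \tag{10}
$$

Convexity of $U$ and the bound $e^{-D}\le1$ then give

$$
V\{\Phi(\mu)\}\le N(\mu)^{-1}\int e^{\alpha n^2U}d\mu\int e^{nU}d\pi\le c\,V(\mu)^{\alpha+\alpha/n},
$$

where $c\ge1$ does not depend on $\mu$. The exponent equals $1-n^{-2}$. So $\Phi$ maps the set $\mathcal C=\{\mu:V(\mu)\le c^{n^2}\}$ into itself. This set is convex and weakly closed, and it contains $\delta_{\theta_*}$.

The family $\Phi(\mathcal C)$ is tight in $\Theta$. This needs proof only when $\Theta$ is open. By (10), $N$ is bounded below on $\mathcal C$. Members of $\mathcal C$ put uniformly small mass outside a large bounded set $A_1\subseteq\Theta$, and $\pi$ puts small mass outside a compact set $A_2\subseteq\Theta$. The set $\alpha\overline{A_1}+(1-\alpha)A_2$ is a compact subset of $\Theta$, which proves tightness.

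The closed convex hull of $\Phi(\mathcal C)$ is therefore compact. It lies in $\mathcal C$, so $\Phi$ maps it into itself. The Schauder–Tychonoff theorem provides a fixed point $\lambda\in\mathcal C$.

(b) Uniqueness follows from the usual distortion argument for transfer operators (Ruelle 1968). On a compact $\Theta$, the function $D(\cdot,z)$ has a Lipschitz constant $\ell$ that is uniform in $z$. If $\log F$ has Lipschitz constant $\ell_F$, then $\log BF$ has Lipschitz constant at most $\ell+\alpha\ell_F$. Iterating, any two solutions of (7) satisfy

$$
N_1^k\int F\,d\lambda_1\le\exp\{(n\ell+\alpha^k\ell_F)\operatorname{diam}\Theta\}\;N_2^k\int F\,d\lambda_2 .
$$

Letting $k\to\infty$ and using symmetry gives $N_1=N_2$. It also gives $\lambda_1\le c'\lambda_2$, with $c'=e^{n\ell\operatorname{diam}\Theta}$.

Let $\gamma$ be the largest number with $\gamma\lambda_2\le\lambda_1$. If $\gamma<1$, then $(\lambda_1-\gamma\lambda_2)/(1-\gamma)$ also solves (7), so it dominates $\lambda_2/c'$. This contradicts the maximality of $\gamma$. Hence $\lambda_1=\lambda_2$.

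Now let $(\lambda,K)$ be any exact pair. By (S), $\lambda$ is finite, and we normalize it. Apply Theorem 1 to a steady density $L_m$, and let $\tilde\pi$ be the law of $z$ in (5). If $S$ is the support of $\lambda$ and $z$ is in the support of $\tilde\pi$, then $\alpha S+(1-\alpha)z\subseteq S$. Iterating shows that $z\in S\subseteq\Theta$.

Define $\pi(dz)\propto e^{\kappa(z)-m\cdot z}\tilde\pi(dz)$. By (6), the law of $(\theta',z)$ is proportional to $L_m(\theta)e^{-D}\lambda\otimes\pi$. Dividing by $L_m(\theta)$ gives (7) and identifies $K$.

(c) Take the solution $\lambda\in\mathcal C$ found in (a). The support argument just given shows that its support is all of $\Theta$. By (7), $\lambda$ has the Lebesgue density

$$
\theta\mapsto\frac{n^d}{N}\int e^{-D(\theta',z)}\pi(z)\,\lambda(d\theta'),\qquad z=n(\theta-\alpha\theta'),
$$

where the integrand is zero if $z\notin\Theta$. The integrand is positive for $\theta'$ near $\theta$, so this density is positive. The pair $(\theta,\theta')$ then has a joint density, so $K$ has a version with a transition density. The invariant distribution is constructed in the Appendix. □

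Filtering, smoothing and likelihood evaluation in these models all reduce to one exponentially weighted average.

**Corollary 2** *In a model of Theorem 3, take $f_0\propto L_{m_0}^\alpha$ with $m_0\in\mathcal M$, and put $m_t=\alpha m_{t-1}+(1-\alpha)y_t$. The exact filter is $f_t\propto L_{m_t}$, and the joint density of the data is*

$$
p(y_1,\dots,y_t)=\frac{Z_n(m_t)}{Z_n(m_0)}\prod_{j=0}^{t-1}\frac{C(m_j)}{N}.
$$

*Given these data, $\theta_j=\alpha\theta_{j+1}+(1-\alpha)z_j$ for $j<t$. Here $z_1,\dots,z_{t-1},\theta_t$ are independent, and $z_j$ has law $C(m_j)^{-1}e^{m_j\cdot z-\kappa(z)}\pi(dz)$.*

*Proof* The form of the filter follows from (8). The predictive density of $y_t$ is $Z_n(m_t)/Z_{n-1}(m_{t-1})$, and (9) gives the product formula. In any hidden Markov model, the law of $\theta_j$ given the later states and all the data is its law given $\theta_{j+1}$ and $y_1,\dots,y_j$. This law is described by (5) and (8). □

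*Example 2* Corollary 2 gives exact finite-dimensional filters for von Mises–Fisher, beta, Dirichlet and autologistic observations, with the whole natural parameter varying in time.

*Example 3* Let $\mathcal Y$ be a compact metric space, $\nu$ a finite measure, and $\Theta$ a compact convex set of continuous functions on $\mathcal Y$. Put $p(y|\theta)=e^{\theta(y)-\kappa(\theta)}$. Identity (6) holds with $\sum_yw(y)\theta(y)/n$ in place of $m\cdot\theta$. The map $\Phi$ is continuous on the compact convex set of all probability measures on $\Theta$, so it has a fixed point. Exact power steady models therefore also exist for a nonparametric density evolving in time.

## 5 Prescribed reference measures

In Theorem 3 the reference measure is part of the solution. Suppose instead that $\lambda$ is given, with $Z_a(m)<\infty$ for all $a>0$ and $m\in\mathcal M$.

**Lemma 1** *There is a kernel $K$ making $(\lambda,K)$ exact if and only if $R=Z_n/Z_{n-1}$ is, on $\mathcal M$, the Laplace transform of a positive measure on $\mathbb R^d$.*

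*Proof* Fix a steady density $L_{m_0}$. If the pair is exact, taking moment generating functions in (5) gives

$$
R(m)/R(m_0)=Ee^{(m-m_0)\cdot z}.
$$

Conversely, take $z$ with this moment generating function, and an independent $\theta'$ with density proportional to $L_{m_0}^\alpha$. Then (5) has the moment generating function of the steady density, and hence that law. The conditional law of $\theta'$ given $\theta$ satisfies Theorem 1(iii). □

**Theorem 4** *Let $\lambda$ be Lebesgue measure on the natural parameter space. An exact kernel exists for every $\alpha\in(0,1)$ for the Gaussian location, gamma, Poisson, binomial, multinomial and negative binomial families. For the generalized hyperbolic secant family none exists unless $1/\alpha$ is an integer. In particular, none exists for that family when $\alpha>1/2$.*

*Proof* Let $r$ denote the known shape parameter or number of trials, and put $s=nm$ and $a=rn$.

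For the Gaussian family $R(m)\propto e^{|m|^2/2}$, and for the gamma family $R(m)\propto m^{-r}$. Both are Laplace transforms.

For the Poisson family, $X=ne^\theta$ has the $\mathrm{Gamma}(s,1)$ law under the steady density. Tempering requires $X'=(n-1)e^{\theta'}$ to have the $\mathrm{Gamma}(\alpha s,1)$ law. Use the exponentially tilted stable transition

$$
E[e^{-uX'}\mid X]=\exp[-X\{(1+u)^\alpha-1\}]. \tag{11}
$$

Then $Ee^{-uX'}=(1+u)^{-\alpha s}$ for every $s>0$, as required. This relation between gamma and stable laws is classical; compare Pitman and Yor (1997).

In the binomial and multinomial cases, the cell probabilities have a Dirichlet law whose parameters sum to $a$. Multiply them by an independent $\mathrm{Gamma}(a,1)$ variable to obtain independent gamma variables. Apply (11) to each and renormalize. This multiplies every Dirichlet parameter by $\alpha$.

For the negative binomial family, $R=\mathrm B(s,a+1)/\mathrm B(\alpha s,\alpha a+1)$, where $\mathrm B$ is the beta function. The formula $(\log\Gamma)''(s)=\int_0^\infty xe^{-sx}(1-e^{-x})^{-1}dx$ gives

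$$
\frac{d^2\log R}{ds^2}=\int_0^\infty xe^{-sx}k(x)\,dx,\qquad k(x)=(1-e^{-ax})\Big\{\frac1{e^x-1}-\frac1{e^{x/\alpha}-1}\Big\}.
$$

The function $k$ is positive, bounded and exponentially decaying. Hence

$$
\log R=c_0+c_1s+\int_0^\infty(e^{-sx}-1)\frac{k(x)}x\,dx,
$$

and $R$ is a Laplace transform by the Lévy–Khintchine formula.

For the generalized hyperbolic secant family, $\kappa(\theta)=-r\log\cos\theta$ on $|\theta|<\pi/2$. Suppose the pair is exact. By an exponential tilt as in (3), the decomposition (5) holds with $\theta$ and $\theta'$ having densities proportional to $\cos^a\theta$ and $\cos^{\alpha a}\theta'$. By Cauchy's beta integral, the characteristic function of $\theta$ is proportional to

$$
\Big[\Gamma\Big(1+\frac{a+\xi}2\Big)\Gamma\Big(1+\frac{a-\xi}2\Big)\Big]^{-1}.
$$

Its positive zeros are $a+2j$ for $j=1,2,\dots$. By the same formula, the characteristic function of $\alpha\theta'$ vanishes at $a+2/\alpha$. By independence this point must be one of those zeros, so $1/\alpha$ is an integer. □

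Thus the usual Poisson-gamma and multinomial-Dirichlet discount recursions, once in steady state, need no data-dependent transition.

*Example 4* Consider Gaussian observations with unknown mean $\mu$ and precision $\tau$. This is the sampling model of the glucose application in Smith and Rigat (2012), where a different updating rule is used. Take Lebesgue measure on the two natural parameters. The steady densities are

$$
\tau\sim\mathrm{Gamma}\Big(\frac{n+3}2,\frac{nv}2\Big),\qquad\mu\,|\,\tau\sim N\Big(m_1,\frac1{n\tau}\Big),\qquad v=m_2-m_1^2,
$$

and tempering replaces $n$ by $n-1$. This is achieved, for all $(m_1,m_2)$, by the transition

$$
W\sim\mathrm{Beta}\Big(\frac{n+2}2,\frac12\Big),\qquad\tau'=\frac{\tau W}{\alpha},\qquad\mu'\,|\,\mu,\tau,W\sim N\Big(\mu,\frac{1-W}{n\tau W}\Big).
$$

The step for $\tau$ is the gamma-beta step of Smith and Miller (1986). Given $(\tau,W)$, the variance of $\mu'$ is $1/(n\tau W)=1/\{(n-1)\tau'\}$, as required.

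The next result shows that the reference measure in Theorem 3 must in general depend on $\alpha$.

**Proposition 2** *Let $\Theta$ be the whole natural parameter space, assumed open, and let $\lambda$ have full support. Suppose exact kernels exist for this one $\lambda$ along a sequence $\alpha\uparrow1$. Then $e^{\kappa^*}$ is a Laplace transform on $\mathcal M$, where $\kappa^*(m)=\sup_\theta\{m\cdot\theta-\kappa(\theta)\}$.*

*Proof* Put $\varphi=e^{m\cdot\theta-\kappa}$. The ratio $R(m)$ is the mean of $\varphi$ under the law proportional to $\varphi^{n-1}\lambda$. It therefore tends to $\sup\varphi=e^{\kappa^*(m)}$ as $n\to\infty$. Now apply Lemma 1 and the continuity theorem for moment generating functions. □

The conclusion says that the family has a dual in the sense of Letac (2022). It fails for the generalized hyperbolic secant family. There $\mathcal M=\mathbb R$, so $e^{\kappa^*}$ would extend to an entire function, and $(\kappa^*)''$ could have only double poles. But $(\kappa^*)''(m)=r/(r^2+m^2)$ has simple poles.

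## 6 Application to prior robustness

Let $(\lambda,K)$ be any exact pair for an exponential family. Take the functioning prior $f_0\propto L_w^\alpha$ with $w$ proper, and let $g_0$ be any strictly positive genuine prior density. Let $g_t$ be the filter of the same hidden Markov model started from $g_0$. In general $g_t$ does not obey (1), so the tempering argument does not apply to it. Define

$$
\omega(\rho)=\sup\{d_A^L(f_0,g_0):A\subseteq\Theta,\ \operatorname{diam}A\le\rho\},
$$

and write $d_V(f,g)=\int|f-g|\,d\lambda$.

**Theorem 5** *For every data sequence for which $g_t$ is defined, there is a set of full $\lambda$-measure all of whose subsets $A$ satisfy*

$$
d_A^L(f_t,g_t)\le\omega(\alpha^{t-1}\operatorname{diam}A). \tag{12}
$$

*Moreover, if $\theta$ and $\phi$ are independent draws from $f_t$, then*

$$
d_V(f_t,g_t)\le2\big[E\exp\{\omega(\alpha^{t-1}|\theta-\phi|)\}-1\big]. \tag{13}
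$$

*Proof* Put $H_0=g_0/f_0$. Every $f_j$ with $j\ge1$ is a steady density. By Theorem 1 and the argument of Corollary 2, under the functioning posterior

$$
\theta_1=\alpha^{t-1}\theta_t+\xi_t,
$$

with $\xi_t$ independent of $\theta_t$. The genuine posterior of the state path has density proportional to $H_0(\theta_1)$ with respect to the functioning one. Hence, for $\lambda$-almost every $\theta$,

$$
H_t(\theta):=\frac{g_t(\theta)}{f_t(\theta)}\propto E\,H_0(\alpha^{t-1}\theta+\xi_t). \tag{14}
$$

The integrands at $\theta$ and $\phi$ differ by a factor of at most $\exp\{\omega(\alpha^{t-1}|\theta-\phi|)\}$. This proves (12).

Since $EH_t(\phi)=1$, Jensen's inequality gives $H_t(\theta)\le E_\phi\{H_t(\theta)/H_t(\phi)\}$. Substituting this in $d_V(f_t,g_t)=2E\{H_t(\theta)-1\}_+$ gives (13). □

In the exact filter, then, the discount factor acts on the diameter of the set over which the priors are compared. If $\log(g_0/f_0)$ has Lipschitz constant $M$, the right side of (12) is at most $M\alpha^{t-1}\operatorname{diam}A$. This recovers the exponential rate of Smith and Rigat (2012), now for a fully specified state space model, and with no assumption on the law of the data.

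*Example 5* The global separation need not contract at all. In the scalar Gaussian location model of Theorem 4, take $g_0\propto f_0e^{\tanh\theta}$. By dominated convergence, the expectation in (14) tends to $e^{\pm1}$ as $\theta\to\pm\infty$. So $d^L_{\mathbb R}(f_t,g_t)=2$ for every $t$, whereas applying (1) to both priors would give $2\alpha^{t-1}$. The bounds (12), on bounded sets, and (13) nevertheless decay at rate $\alpha^t$.

## 7 Discussion

Under the conditions stated, exponential forgetting is exact filtering only when the log-likelihood ratios of the state form a backward autoregression. For regular models with a transition density, this confines the likelihood to an exponential family. Within that class the supply of exact models is large. On a compact convex parameter set there is exactly one for each probability measure $\pi$.

The negative results concern a time-homogeneous transition that does not depend on the data, and they require positive sampling densities. They say nothing against (1) as an approximation. The reference measure and the constant $N$ in Theorem 3 will seldom have a closed form, although they do not depend on the data and so need be computed only once. We have not settled the generalized hyperbolic secant case when $1/\alpha$ is an integer.

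## 8 Appendix

We complete the proof of Theorem 3(c). Run the chain $K$ from $\theta_0\sim\lambda$ and put $z_j=n(\theta_j-\alpha\theta_{j+1})$. By construction,

$$
\lambda(d\theta)K(\theta,d\theta')=N^{-1}\lambda(d\theta')B(\theta',d\theta).
$$

Applying this $k$ times shows that $(\theta_k,z_0,\dots,z_{k-1})$ has density $N^{-k}\prod_{j<k}e^{-D(\theta_{j+1},z_j)}\le N^{-k}$ with respect to $\lambda\otimes\pi^{\otimes k}$. Write $E_0$ for expectation under this product measure. For any nonnegative function $G$ of the path, Jensen's inequality gives

$$
EG\le k\log(1/N)+\log E_0e^G. \tag{15}
$$

Let $\mu_k=k^{-1}\sum_{j<k}\lambda K^j$. We apply (15) twice.

First, summing the inequalities $U(\theta_j)\le\alpha U(\theta_{j+1})+(1-\alpha)U(z_j)$ yields

$$
\sum_{j<k}U(\theta_j)\le\alpha nU(\theta_k)+\sum_{j<k}U(z_j).
$$

Both $\int e^{\alpha nU}d\lambda$ and $\int e^Ud\pi$ are finite, the former because $\lambda\in\mathcal C$. So (15) gives $\sup_k\int U\,d\mu_k<\infty$. The measures $\mu_k$ therefore put uniformly small mass outside large bounded sets.

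Second, fix $b>0$. Since $\pi$ has a density, there is $\delta>0$ such that every set $A$ of Lebesgue measure less than $\delta$ satisfies

$$
\pi\{z:\alpha\theta'+(1-\alpha)z\in A\}\le e^{-b}\qquad\text{for all }\theta' .
$$

Take $G=b\sum_{j<k}1_A(\theta_j)$. Integrating out $z_0,z_1,\dots$ in turn gives $E_0e^G\le2^k$. Hence (15) yields $\mu_k(A)\le b^{-1}\log(2/N)$ for every $k$.

The Lebesgue densities of the $\mu_k$ are thus tight and uniformly integrable. By the Dunford–Pettis theorem, a subsequence converges against every bounded measurable function to a probability measure $\mu$ on $\Theta$. The total variation norm of $\mu_kK-\mu_k$ is at most $2/k$, so $\mu K=\mu$. □
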